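# Do Memory-Augmented RNNs have Long Memory?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2020) attached a fractional filter to a recurrent network to give it long memory, and justified the design for the linearized network. We study the nonlinear network itself. At the weights whose linearization is exactly ARFIMA, a one-unit network has short memory. However, there are critical weights at which long memory appears. For every $d\in(0,1/2)$, we construct a network with $\lfloor d/(1-2d)\rfloor+1$ tanh units whose process is unique and stationary. Its spectral density matches that of ARFIMA$(0,d,0)$ at all frequencies to any prescribed relative accuracy, and its partial sums converge to fractional Brownian motion. This follows from a universality theorem for autoregressions with a bounded nonlinear regression function, which we prove by renormalization.

## 1. Introduction

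Can a neural network that is fed its own output produce long memory from independent noise? Zhao et al. (2020) argued that RNN and LSTM cannot. They proposed the memory-augmented RNN (MRNN), which reads the past through the weights of $(1-B)^d$. Their guarantee replaces every activation by the identity and checks that the resulting coefficients decay polynomially. It leaves open whether the actual network has long memory in the statistical sense by which RNN and LSTM were judged.

The nonlinearity matters. ARFIMA has long memory because its autoregressive weights sum to exactly one, so a shift in the level of the past is passed on in full. A tanh network has bounded output and cannot pass on every shift. Its gain also depends on its fluctuations, which in turn depend on the gain at every time scale.

We show that finitely many weights can balance this feedback at all scales at once. Our contributions are as follows.

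- We prove that the network has short memory whenever its regression function has slope between zero and one. This includes the weights suggested by linearization.
- We prove that a general class of bounded nonlinear autoregressions has critical parameters at which the solution is fractionally integrated, with a fractional Brownian limit.
- We realize this class with tanh units for every $d\in(0,1/2)$. One unit suffices for $d<1/3$, and we compute its critical gain to leading order.

### 1.1. Related Work

**Memory of recurrent networks.** Stable recurrent models forget exponentially fast (Miller & Hardt, 2019), and so do the targets that they approximate stably (Wang et al., 2024). Song (2026) determines how many linear states are needed to forecast fractional noise. That paper also shows that contractive nonlinear models must approach criticality to forecast targets with algebraic memory, a necessary condition only. We construct critical nonlinear networks and identify their behavior.

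**Critical autoregressions.** Chains with infinite memory are usually constructed under a contraction condition (Doukhan & Wintenberger, 2008). Long memory at the boundary of that condition is known for ARFIMA (Granger & Joyeux, 1980; Hosking, 1981), Hawkes processes (Brémaud & Massoulié, 2001), the urn of Hammond & Sheffield (2013), and integrated ARCH (Giraitis et al., 2018). All of these use an exactly linear conditional mean.

**Nonlinear long memory.** Other models apply fractional integration to a given short memory process (Wu & Shao, 2006; Baillie & Kapetanios, 2008), or place nonsummable weights on martingale differences (Grublytė & Surgailis, 2014). Here the weights are summable, and long memory must be created by feedback through the nonlinearity. We know of no earlier proof of a fractional Brownian limit in this situation. Related fractional Langevin equations have been studied in physics (Lundgren et al., 2019).

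**Renormalization.** Tuning finitely many parameters and treating large fluctuations separately are classical ideas (Bleher & Sinai, 1973; Gawędzki & Kupiainen, 1985). We also borrow the induction over sparse bad regions (Fröhlich & Spencer, 1983), the subtraction of a linear solution (Da Prato & Debussche, 2003), bounds from a maximum principle (Moinat & Weber, 2020), and mixingale decompositions (McLeish, 1975).

## 2. Memory Property of Memory-Augmented Networks

### 2.1. Background

**Definition 1.** A stationary process with autocovariances $\gamma_y(n)$ has *long memory* if $\sum_n\gamma_y(n)=\infty$, and *short memory* if this sum is finite and positive.

Fix $d\in(0,1/2)$, let $B$ be the backshift operator, and write
$$\Delta=(1-B)^d=1-\sum_{j\ge1}p_jB^j,\qquad \Delta^{-1}=\sum_{j\ge0}u_jB^j .$$
The coefficients are positive, with $\sum_jp_j=1$, $p_j\asymp j^{-1-d}$ and $u_j\asymp(j+1)^{d-1}$. Throughout, the $\varepsilon_t$ are i.i.d. standard normal. The ARFIMA$(0,d,0)$ process $\Delta y_t=\sigma\varepsilon_t$ has spectral density $\frac{\sigma^2}{2\pi}|1-e^{i\omega}|^{-2d}$.

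### 2.2. Memory-Augmented Network Process

Take the MRNN with constant $d$, called MRNNF by Zhao et al. As in their theory, the filter is not truncated. With input $y_{t-1}$, it returns $-\sum_jp_jy_{t-j}$. Use a linear readout, and set the biases, the recurrent weights and the readout of the ordinary hidden units to zero. With $q$ memory units, the network process is
$$y_t=f\Big(\sum_{j\ge1}p_jy_{t-j}\Big)+\sigma\varepsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
where $f(z)=\sum_{i=1}^qa_i\tanh(b_iz)$. We first study (1) for a general bounded $f$.

### 2.3. Memory Property of the Network Process

**Theorem 1.** *If $f$ is bounded and $C^1$ with $0\le f'\le1$, then for every $\sigma>0$ equation (1) has a unique solution. It is stationary and has short memory.*

For $f=\tanh$, the linearized network is exactly ARFIMA, yet Theorem 1 applies. So polynomial decay of the linearized coefficients does not imply long memory.

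Let $k$ be the least odd integer greater than $1/(1-2d)$, and let $J=\{1,3,\dots,k-2\}$. Consider a family $f_\lambda=f_0+\sum_{j\in J}\lambda_jf_j$.

**Assumption 1.**

1. The functions $f_0,f_j$ are odd, smooth and bounded, and each of their derivatives is bounded.
2. As $z\to0$, $f_0(z)=z-g_0z^k+O(z^{k+2})$ with $g_0>0$, and $f_j(z)=z^j+O(z^k)$.
3. $f_0(z)<z$ for $z>0$, and $f_\lambda$ is nondecreasing for all $\lambda$ near zero.

**Theorem 2.** *Under Assumption 1, for every sufficiently small $\sigma>0$ there is $\lambda=\lambda(\sigma)$ such that (1) with $f=f_\lambda$ has the following properties.*

*(i) It has a unique solution, which is stationary, causal and centered.*

*(ii) The solution has long memory. Its spectral density is*
$$\frac{\sigma^2}{2\pi}\,|1-e^{i\omega}|^{-2d}\,\big(1+e_\sigma(\omega)\big),$$
*where $e_\sigma$ is continuous and $\sup_\omega|e_\sigma(\omega)|\le C\sigma$.*

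*(iii) The processes $n^{-d-1/2}\sum_{1\le t\le nr}y_t$, $0\le r\le1$, converge weakly in $D[0,1]$ to a positive multiple of fractional Brownian motion with Hurst index $d+1/2$.*

*(iv) Let $s^2=\sum_{j\ge1}u_j^2=\Gamma(1-2d)/\Gamma(1-d)^2-1$. As $\sigma\to0$, $\sigma^{j-k}\lambda_j$ converges to the coefficient of $v^j$ in the Hermite polynomial $-g_0E(v+is\varepsilon_0)^k$.*

Proofs are given in Appendix A. The value of $k$ has a heuristic explanation. Averages of $y$ over $T$ steps have size $T^{d-1/2}$, so a term of degree $j$ creates a drift of size $T^{j(d-1/2)}$. This is smaller than the averaged noise $T^{-1/2}$ exactly when $j(1-2d)>1$, the inequality that also appears in Breuer & Major (1983). The terms with $j\in J$ must therefore be cancelled, including the contributions to them that fluctuations generate at every scale.

## 3. Long Memory Recurrent Networks

**Theorem 3.** *Let $d\in(0,1/2)$ and $q=\lfloor d/(1-2d)\rfloor+1$. For every innovation variance and every $\epsilon>0$, there is an MRNNF with $q$ tanh memory units whose process has long memory and satisfies Theorem 2(i) and (iii). The ratio of its spectral density to that of ARFIMA$(0,d,0)$ with the same innovation variance lies in $[1-\epsilon,1+\epsilon]$ at every nonzero frequency.*

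Table 1. Numbers of memory units that suffice.

| Units | 1 | 2 | 3 | $q$ |
|---|---|---|---|---|
| Range | $d<1/3$ | $d<2/5$ | $d<3/7$ | $d<q/(2q+1)$ |

**Corollary 1.** *Let $d<1/3$ and $f=\beta\tanh$. Process (1) has short memory for $0\le\beta\le1$. For small $\sigma$, conclusions (i)–(iii) of Theorem 2 hold at a gain*
$$\beta_c=1+\Big(\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}-1+o(1)\Big)\sigma^2 .$$

Thus long memory occurs at a gain for which the linearized network is explosive.

## 4. Conclusion

The memory filter can give a saturating network fractional long memory, for every $d\in(0,1/2)$, when the other weights are critical. Our theorem concerns Gaussian noise and the untruncated filter. We have not shown that the critical weights are unique, that the widths in Table 1 are minimal, or that training finds these weights. It would be interesting to know whether one unit has a non-Gaussian critical limit when $1/3<d<1/2$.

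## A. Detailed Theoretical Results

Divide $y$ by $\sigma$ and put $\varphi(v)=f(\sigma v)/\sigma$. Then (1) becomes
$$y_t=\varphi(U_t)+\varepsilon_t,\qquad U_t=\sum_{j\ge1}p_jy_{t-j}.$$
Let $\mathcal F_t$ be generated by the noise up to time $t$.

Suppose that $\varphi$ is continuous, bounded and nondecreasing. Iterate the equation, starting from the sequences $\varepsilon\pm\sup|\varphi|$. The iterates are monotone. Their limits $y^\pm$ are stationary causal solutions, and every solution lies between them. Each $y_t^\pm$ is nondecreasing in the noise, so its autocovariances are nonnegative by Harris's inequality.

### A.1. Proof of Theorem 1

Since $0\le\varphi'\le1$ and $\int\varphi'<\infty$, the integral of $1-\varphi'$ over every interval of a suitable fixed length is at least one. Hence $a:=\sup_vE\varphi'(v+p_1\varepsilon_0)<1$.

For a causal solution, $U_t-p_1\varepsilon_{t-1}$ is $\mathcal F_{t-2}$-measurable. Conditioning on $\mathcal F_{t-2}$ gives $E(y_t^+-y_t^-)\le aE(y^+_t-y^-_t)$, which proves uniqueness.

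By the chain rule,
$$\frac{\partial y_t}{\partial\varepsilon_0}=\sum_{n\ge0}\ \sum_{0=t_0<\dots<t_n=t}\ \prod_{i=1}^np_{t_i-t_{i-1}}\varphi'(U_{t_i}).$$
Successive conditioning gives $E\prod_i\varphi'(U_{t_i})^2\le a^n$. Therefore $\sum_t\|\partial y_t/\partial\varepsilon_0\|_2\le\sum_na^{n/2}<\infty$. By the Gaussian Poincaré inequality, the norms $\|E[y_t|\mathcal F_0]-E[y_t|\mathcal F_{-1}]\|_2$ are summable, and hence so are the autocovariances. Their sum is at least $\gamma_y(0)>0$. ∎

### A.2. Preliminaries for Theorem 2

**Constants.** Put $\rho=1/2-d$. The choice of $k$ gives $1/2<k\rho\le1+\rho-d$. Define
$$\theta=\tfrac14+\tfrac{k\rho}2\in(\tfrac12,1),\quad \gamma=\tfrac\rho2\big(1-\tfrac1{2\theta}\big),\quad \eta=\tfrac\gamma4,\quad \kappa=\tfrac{\eta d\rho}3,\quad \nu=\tfrac{2(k+2)}d+9 .$$
Choose $\alpha>0$ small in terms of $d$, put $\delta=\alpha^2/(4\nu)$, and finally take $\sigma$ small. A *scale* is a power of two. For a scale $T$, set
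$$N_T=T/\sigma,\quad K_T=N_T^\alpha,\quad m_T=K_TT^{-\rho},\quad \Lambda_T=(\log N_T)^2,\quad H_T=\lceil N_T^\nu\rceil .$$
We write $N,K,\Lambda,H$ when the subscript is $T$.

Constants $C,c$ may depend on $d$, $\alpha$ and the family, but not on $T$ or $\sigma$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le K^{C'}b$ with $C'$ depending **only on $d$**. Since $N\ge1/\sigma$, constants and powers of $\log N$ are $\prec1$.

An event is *negligible* if its probability is $O(N^{-A})$ for every $A$. The variables that we integrate have each moment bounded by a power of $N$, so negligible events do not affect the estimates.

**Parameters.** Let $g=\sigma^{k-1}$ and $\lambda_j=\sigma^{k-j}x_j$, where $x$ ranges over the box $|x_j|\le m_1^{k-j}$. All estimates are uniform on this box. The function $\varphi$ is odd and nondecreasing, $|\varphi|\le C/\sigma$, and each derivative of $\varphi$ is bounded uniformly in $\sigma$. For $\psi(v)=\varphi(v)-v$, Taylor's formula gives
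$$\psi(v)=g\{P_0(v)+O(\sigma^2|v|^{k+2})\},\qquad P_0(v)=\sum_{j\in J}x_jv^j-(g_0+o(1))v^k.\tag{2}$$
For $z>0$ we have $z-f_0(z)\ge c\min(z,1)^k$ and $|f_j(z)|\le C\min(z,1)^j$. Also $|\lambda_j|\le(\sigma m_1)^{k-j}$. Hence
$$\operatorname{sgn}(v)\psi(v)\le-gm_1^k\qquad\text{for all }|v|\ge Cm_1.\tag{3}$$

**States.** A *field* is a sequence $h=(h_t)_{t\ge1}$, representing the contribution of the past. The process started from $h$ is
$$U_t=h_t+\sum_{1\le s<t}p_{t-s}y_s,\qquad y_t=\varphi(U_t)+\varepsilon_t.$$
In this setting, sequences vanish and $\mathcal F_t$ is trivial for $t\le0$. The *state* at time $r$ is the field
$$h^r_t=h_{r+t}+\sum_{s\le r}p_{r+t-s}y_s.$$
Given $\mathcal F_r$, the future is the process started from $h^r$.

Write $\psi_t=\psi(U_t)$, $\xi_t=\varepsilon_t+\psi_t$ and $v(h)=u*h$. Then $\Delta y=h+\xi$, so
$$v_t(h^r)=v_{r+t}(h)+\sum_{s\le r}u_{r+t-s}\xi_s=y_{r+t}-\sum_{j<t}u_j\xi_{r+t-j}.\tag{4}$$
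The field $\mu_t=\sum_{j\ge t}p_j\asymp t^{-d}$ satisfies $v_t(\mu)=1$. With $\nabla h_t=h_t-h_{t-1}$, define
$$[h]_T=\max_{t\le T}\max\{t^{1/2}|h_t|,\ t^{3/2}|\nabla h_t|\}.$$
Then $[\mu]_T\le CT^\rho$. We call $h$ *$T$-good* if $[h]_T\le K_T^2$.

The main object is $a_T(h)=E_h\psi(U_T)$. It is odd in $h$ and depends only on $h_1,\dots,h_T$.

**Lemma 1.** *Let $n$ be a finitely supported sequence, and let $I$ range over intervals.*

*(a) If $|\sum_In|\le Y|I|^{1/2}$ for all $I$, then $|\sum_{j\ge S}u_jn_{t-j}|\le CYS^{-\rho}$ for $S\ge1$, and $|\sum_Iu*n|\le CY|I|^{1-\rho}$.*

*(b) If $|\sum_In|\le X|I|^{1-\rho}+M|I|$ for all $I$ ending at $r$, then $h_t=\sum_{s\le r}p_{r+t-s}n_s$ satisfies $[h]_T\le C(X+MT^\rho)$ for all $T$.*

*(c) We have $|v_t(h)|\le C[h]_Tt^{-\rho}$ for $t\le T$. If $S\le T/2$, $r=T-S$, and $\bar h$ is the field with $v_t(\bar h)=v_{r+t}(h)$, then*
$$[\bar h-v_T(h)\mu]_S\le C[h]_T(S/T)^{1+\rho}.$$

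*Proof.* Each difference of $p_j$ or $u_j$ gains a factor $1/j$. Summation by parts therefore gives (b) and the first bound in (a). For the second bound in (a), split the kernel at $j=|I|$.

For (c), assume $[h]_T=1$. The bound on $v=v(h)$ is immediate. In $\nabla v_t=\sum_su_{t-s}\nabla h_s$, sum by parts over $s\le t/2$ and bound the other terms directly. This gives $|\nabla v_t|\le Ct^{-1-\rho}$.

The field $e=\bar h-v_r\mu$ is $\Delta$ applied to $(v_{r+t}-v_r)_{t\ge1}$, so
$$\nabla e_t=\nabla h_{r+t}+\sum_{s\le r}p_{r+t-s}\nabla v_s.$$
The terms with $s>r/2$ contribute $O(T^{-1-\rho}t^{-d})$. After summation by parts, the rest contribute $O(T^{-3/2})$. Summing in $t$ gives $[e]_S\le C(S/T)^{1+\rho}$. Finally, $|v_T-v_r|\le CST^{-1-\rho}$. ∎

**Lemma 2.** *Let $p\ge2$. Suppose that $\chi_t$ is $\mathcal F_{t-1}$-measurable and $\|E[\chi_t|\mathcal F_{t-\ell}]\|_p\le w_t\ell^{-1/2}$ for $1\le\ell\le t\le T$. Then, for deterministic $b_t$,*
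$$\Big\|\sum_{t\le T}b_t\chi_t\Big\|_p\le C_p\log(2T)\Big(\sum_tb_t^2w_t^2\Big)^{1/2}.$$

*Proof.* Write $\chi_t-E\chi_t$ as the sum, over scales $\ell<t$, of $E[\chi_t|\mathcal F_{t-\ell}]-E[\chi_t|\mathcal F_{t-2\ell}]$. For fixed $\ell$, these are martingale differences along each residue class modulo $\ell$. Apply Burkholder's inequality in each class and Cauchy–Schwarz over the classes. For the means, use $|E\chi_t|\le w_tt^{-1/2}$ and Cauchy–Schwarz. ∎

**Lemma 3.** *If $2\le S\le T$, $[h]_S\le K^4$ and $[e]_S\le1$, then $|\partial_z^na_S(h+ze)|\le C_nN^2$ for all $n$ and $|z|\le1$.*

*Proof.* The variable $U_S$ is a fixed function of the Gaussian vector
$$\Big(h_t+p_{t-1}\varphi(h_1)+\sum_{1\le s<t}p_{t-s}\varepsilon_s\Big)_{2\le t\le S}.$$
The noise is multiplied by a triangular Toeplitz matrix with symbol $(1-(1-z)^d)/z$. This symbol has no zero in the closed unit disc, so the inverse matrix has norm at most $C$.

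Along $h+ze$, the derivatives of the mean vector have Euclidean norm at most $C_n\sqrt{\log(2S)}$. Differentiate the Gaussian density, apply Cauchy–Schwarz, and use $\|\psi(U_S)\|_2\le CN$. ∎

**The induction.** Let $P_T(M)=\sum_jc_{T,j}M^j$ be the odd polynomial of degree at most $k$ that satisfies $gP_T(M)=a_T(M\mu)$ at the *nodes* $M=iT^{-\rho}$, $1\le i\le(k+1)/2$. Its coefficients are continuous in $x$. We will use the following interpolation fact: an odd polynomial of degree at most $k$ that is bounded by $b$ at the nodes has $j$th coefficient $O(bT^{j\rho})$.

Call the scale $T$ *controlled* if these four properties hold.

- **Approximation.** If $[h]_T\le K^4$, then $|a_T(h)-gP_T(v_T(h))|\le gT^{-k\rho}N^{-\kappa}$.
- **Coefficients.** $|c_{T,j}|\le2m_T^{k-j}$ for $j\in J$, and $|c_{T,k}+g_0|\le g_0/2$.
- **Stability.** If $[h]_T\le X$ with $K\le X\le K^4$, then with probability at least $1-e^{-\Lambda}$ we have $[h^r]_{T-r}\le XK$ for all $r<T$.
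- **Recovery.** If $|h_t|\le N^2\mu_t$ for $t\le2H$, then $h^H$ is $T$-good with probability at least $1-e^{-\Lambda}$.

If $S$ is controlled and $[h]_S\le K_S^4$, the first two properties give
$$|a_S(h)|\le CgK_S^{4k}S^{-k\rho}\le\sigma S^{-\theta},\tag{5}$$
$$\operatorname{sgn}(v_S(h))\,a_S(h)\le-gm_S^k\quad\text{if }|v_S(h)|\ge Cm_S.\tag{6}$$

### A.3. Large Fluctuations

We distinguish two regimes. In the *short regime*, $\sigma N^\delta<1$, put $\ell_0=S_1=1$. In the *long regime*, $\sigma N^\delta\ge1$, let $\ell_0$ and $S_1$ be the least scales that are at least $N^\delta$ and $N^{2\delta/\alpha}$, respectively.

**Proposition 1.** *Suppose that all scales below $T$ are controlled. Then Stability and Recovery hold at $T$. Moreover, if $[h]_T\le K^4$, then outside a negligible event*
$$h^r\text{ is }\ell\text{-good for all scales }\ell\ge\ell_0\text{ and all }K^{5/\rho}\ell\le r\le T-\ell.\tag{7}$$

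*Proof.* We treat both properties together. For Stability, redefine $h_t=h_T(T/t)^{1/2}$ for $t>T$, so that $[h]_\ell\le X$ for all $\ell$. For Recovery, redefine $h_t=0$ for $t>2H$, and put $X=K$.

Let $Y=K_{S_1}$. In the short regime, $Y>N^{\alpha\delta}$. In the long regime, $S_1<T$, $N^{2\delta}\le Y\le N^{3\delta}$ and $R:=H_{S_1}\le K$. In both regimes, $N_\ell\ge N^\delta$ and $\Lambda_\ell\ge\delta^2\Lambda$ for $\ell\ge\ell_0$.

Call a time $r$ *$S$-regular* if $h^r$ is $\ell$-good for all scales $\ell_0\le\ell\le S$. Put $A^S_t=a_S(h^{t-S})=E[\psi_t|\mathcal F_{t-S}]$.

**Step 1: noise.** We claim that the following holds outside an event of probability $e^{-2\Lambda}$. For every interval $I\subset[1,H]$ we have $|\sum_I\varepsilon|\le\Lambda|I|^{1/2}$. Also
$$\Big|\sum_I(\xi-A^S)\Big|\le Y|I|^{1/2}\tag{8}$$
whenever $\ell_0\le S<T$, $I\subset[S,H]$, and all times in $[\min I-S,\max I]$ are $S$-regular.

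If adapted variables satisfy $|D_t|\le b$ and $E[D_t|\mathcal F_{t-\ell}]=0$, then Azuma's inequality on residue classes gives
$$\Big|\sum_ID\Big|\le C\Lambda b(\ell|I|)^{1/2}$$
for all $I\subset[1,H]$, except with probability $CH^3e^{-c\Lambda^2}$. Gaussian sums obey the analogous bound. Now decompose
$$\xi-A^S=\varepsilon+(\psi-A^{\ell_0})+\sum_{\ell_0\le\ell<S}(A^\ell-A^{2\ell}).$$

The second term vanishes in the short regime. In the long regime, note that $\psi_t+h_t+\sum_{s<t}p_{t-s}\varepsilon_s$ is bounded by $C/\sigma\le CN^\delta$. The second term is therefore a sequence $D_t$ as above, with lag $\ell_0$, minus $\sum_{j<\ell_0}p_j\varepsilon_{t-j}$. Its sum over $I$ is at most $C\Lambda N^{3\delta/2}|I|^{1/2}$.

For the remaining terms, let $\tilde A^\ell_t=A_t^\ell1\{[h^{t-\ell}]_\ell\le K_\ell^4\}$, which is bounded by $\sigma\ell^{-\theta}$. On the intervals considered, $\tilde A^\ell=A^\ell$. On these intervals, Stability at scale $2\ell$ and Cauchy–Schwarz give
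$$|A_t^{2\ell}-E[\tilde A_t^\ell|\mathcal F_{t-2\ell}]|\le CNe^{-\Lambda_{2\ell}/2}\le1/H.$$
Apply the Azuma bound to $\tilde A_t^\ell-E[\tilde A_t^\ell|\mathcal F_{t-2\ell}]$. The sum of $\ell^{1/2-\theta}$ over scales is finite, so (8) follows.

**Step 2: irregular times are few.** Work in the long regime. Let $\tau_*=\lceil N^{2/d+2}\rceil$ for Recovery, and $\tau_*=\lceil CX^{1/\rho}\rceil$ for Stability. Then $|h_{r'+t}|\le\mu_t$ whenever $r'\ge\tau_*-R$ and $t\le2R$. If also $|\varepsilon_s|\le\Lambda$ for $s\le r'$, then
$$|h^{r'}_t|\le(1+C/\sigma+\Lambda)\mu_t\le N_\ell^2\mu_t\qquad(t\le 2R,\ \ell\ge\ell_0).$$

For $r\ge\tau_*$, consider the event that $r$ is not $S_1$-regular although $|\varepsilon_s|\le\Lambda$ for all $s\le r$. Apply Recovery from time $r-H_\ell$ at each scale $\ell_0\le\ell\le S_1$. The event has conditional probability at most $e^{-\delta^2\Lambda/2}$ given $\mathcal F_{r-R}$.

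Let $n_0=\lceil8/\delta^2\rceil$. The probability that this event occurs at $n_0$ times in $[\tau_*,H]$ that are pairwise at least $R$ apart is at most $(He^{-\delta^2\Lambda/2})^{n_0}\le e^{-2\Lambda}$. Otherwise, on the event of Step 1, the irregular times in $[\tau_*,H]$ are covered by fewer than $n_0$ intervals of length $R$. Call their left endpoints *marks*. The event that there is any mark is negligible. In the short regime we use no marks.

The rest of the proof is deterministic, on the events of Steps 1 and 2.

**Step 3: passing to a larger scale.** Given a starting time $\tau$, the *age* of $t\ge\tau$ is its distance back to the most recent point that is either a mark or $\tau$. Call $(S,\tau,L,X')$ *admissible* if:

1. every time in $[\tau,H]$ of age at least $L$ is $S$-regular;
2. $|\sum_Iy|\le X'|I|^{1-\rho}$ for all intervals $I\subset(\tau,H]$ with $|I|\le L$;
3. $S\le L\le(X'/m_S)^{1/\rho}$ and $X'\ge XK^{1/2}$.

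In the long regime, $|y_t|\le CN^\delta$. Step 2 then shows that $(S_1,\tau,\lceil CX^{1/\rho}\rceil,XK^{1/2})$ is admissible, with $\tau=\tau_*$ for Recovery and $\tau=0$ for Stability.

Let $D=\lceil N^{\nu-1}\rceil$ for Recovery and $D=0$ for Stability. Take an admissible tuple with $S_1\le S<T$. Put $L_*=(X'/m_S)^{1/\rho}$, and let $S'$ be the largest scale at most $\min(T,SK_S)$. We show that
$$(S',\ \tau+2D,\ 4L_*,\ CX')\quad\text{is admissible.}\tag{9}$$
We also prove (9) in the short regime for $S=1$, $\tau=0$ and $X'=XK^{1/2}$, with no admissibility hypothesis and with $T=1$ allowed. We call this the *initial step*.

*The equation for the remainder.* Restrict all sequences to $(\tau,H]$. Let $\mathcal B$ be the set of times of age less than $2L$, or the empty set in the initial step. It has at most $C$ components, each of length at most $CL$. Let $\mathcal E$ consist of their right endpoints and $\tau$. Define
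$$Z=u*\big((\xi-A^S)1_{\mathcal B^c}\big),\qquad w=(y-Z)1_{\mathcal B^c}.$$
By Step 1, Lemma 1(a) applies to $Z$ with amplitude $CY$. For $t\notin\mathcal B$,
$$(\Delta w)_t=A_t^S+h^\tau_{t-\tau}+\sum_{s\in\mathcal B,\ s<t}p_{t-s}(y-Z)_s.$$
Apply Lemma 1(b) to each component of $\mathcal B$. The last sum is then bounded by $CX'\sum_{e\in\mathcal E,\,e<t}(t-e)^{-1/2}$.

*The sign of the drift.* Suppose first that $(t-S,t]$ avoids $\mathcal B$. By (4), (5) and Lemma 1(a),
$$w_t=v_S(h^{t-S})+\sum_{j<S}u_jA^S_{t-j}+O(YS^{-\rho})=v_S(h^{t-S})+O(m_S).$$
By (6), there is $C_0$ such that $|w_t|\ge C_0m_S$ implies
$$\operatorname{sgn}(w_t)A_t^S\le-gm_S^k\le-N^{-k}.$$
In the initial step, the same implication follows from (3), because $w_t=\varphi(U_t)+O(m_1)$ and $\varphi$ is odd, nondecreasing and uniformly Lipschitz.

If instead $t\notin\mathcal B$ but $(t-S,t]$ meets $\mathcal B$, then (5) gives $|A_t^S|+N^{-k}\le2(t-e)^{-1/2}$ for some $e\in\mathcal E$.

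Consequently, whenever $|w_t|\ge C_0m_S$,
$$\operatorname{sgn}(w_t)(\Delta w)_t\le F_t:=CX'\sum_{e<t}(t-e)^{-1/2}+|h^\tau_{t-\tau}|\,1\{|h^\tau_{t-\tau}|>N^{-k}\}.$$

*The maximum principle.* Let $b=C_0m_S+u*F$, so that $\Delta b\ge F$. At a first time with $|w_t|>b_t$, positivity of the $p_j$ would give $\operatorname{sgn}(w_t)(\Delta w)_t>(\Delta b)_t$, which is impossible. Hence $|w|\le b$.

For Stability, the last term of $F$ contributes at most $CXt^{-\rho}$ to $b$. For Recovery, every state satisfies $|h_t^r|\le2N^2\mu_t$, so that term vanishes after $CN^{(k+2)/d}$ steps. After time $\tau+D$ it contributes at most $CN^{2+(k+2)/d}D^{d-1}\le m_S$. In both cases,
$$|w_t|\le Cm_S+CX'\sum_{e<t}(t-e)^{-\rho}\qquad(t>\tau+D).$$

*Bounds on the state.* Since $y=w+Z+(y-Z)1_{\mathcal B}$, every interval $I\subset(\tau+D,H]$ satisfies
$$\Big|\sum_Iy\Big|\le CX'|I|^{1-\rho}+Cm_S|I|.\tag{10}$$
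If $I$ ends at a time of age at least $4L_*$, we may replace $X'$ by $Y$ in (10). Indeed, for $|I|>L_*$ the second term already dominates. For $|I|\le L_*$, the interval avoids $\mathcal B$ and lies at least $L_*$ beyond every earlier point of $\mathcal E$, so $|w|\le Cm_S$ on it.

Lemma 1(b) now gives, for $\tau+2D\le r\le H$ and $\ell\le T$,
$$[h^r]_\ell\le\begin{cases}C(X'+m_S\ell^\rho)&\text{always},\\ C(Y+m_S\ell^\rho)&\text{if }r\text{ has age at least }4L_*.\end{cases}\tag{11}$$
Here we have included the shifted field $h^{\tau+D}$. For Recovery, its entries are at most $2N^2\mu_D\le N^{-2}$, so its norm is at most one. For Stability, its norm is at most $X\min(1,(\ell/r)^\rho)$, which is at most $m_S\ell^\rho$ when $r\ge L_*$.

For $S\le\ell\le S'$, the second bound in (11) is at most $CK_S^{1+\rho}\le K_\ell^2$. Smaller scales are covered by the old tuple. This proves condition 1 for (9). Condition 2 follows from (10). Condition 3 follows from $m_{S'}\le m_S$ and $L_*=S(X'/K_S)^{1/\rho}\ge SK$.

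**Step 4: iteration.** Unless $S'=T$, we have $N_{S'}\ge N_S^{1+\alpha/2}$. Since $N_{S_1}\ge N^\delta$, we reach $S'=T$ in at most $C$ steps. Throughout, $X'\le CXK^{1/2}$ and $\tau+2D\le H$. At the last step, (11) gives
$$[h^r]_T\le C(XK^{1/2}+K^{1+\rho})\le XK .$$
This proves Stability and Recovery.

For (7), take $X=K^4$ and discard the negligible event that a mark exists. The age of $r$ is then $r$. The first value of $L$ is at most $K^{5/\rho}$, and at each step $4L_*\le K^{5/\rho}S$. Condition 1 gives (7). ∎

### A.4. Renormalization of the Conditional Mean

In this subsection, all scales below $T$ are assumed to be controlled.

**Lemma 4.** *Let $[h]_T\le K^4$. For $1\le\ell\le t\le T$,*
$$\|E_h[\psi_t|\mathcal F_{t-\ell}]\|_k\le CN^{2\delta}\ell^{-\theta}+O_\prec(t^{-\theta}).\tag{12}$$
*Drive the processes started from $h$ and from $0$ by the same noise, and let $\chi_t$ be the difference of their values of $\psi_t$. Then, for deterministic $b_t$,*
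$$\Big\|\sum_{t\le T}b_t\chi_t\Big\|_2\prec\Big(\sum_tb_t^2t^{-2\gamma}\Big)^{1/2}.\tag{13}$$

*Proof.* Since $U_t=h_1^{t-1}$, Stability gives $|\psi_t|\prec1$ outside a negligible event. This proves (12) for $t<2K^{5/\rho}$.

For larger $t$, let $\ell'$ be the largest scale at most $\min(\ell,tK^{-5/\rho}/2)$. The left side of (12) is nonincreasing in the lag, so it suffices to bound it at lag $\ell'$ by $CN^{2\delta}\ell'^{-\theta}$. If $\ell'\ge\ell_0$, use (7) and (5). Otherwise we are in the long regime, where $\|\psi_t\|_k\le CN^\delta$ and $\ell'\le N^\delta$. This proves (12).

Taking $\ell=t$ gives $|E\psi_t|\prec t^{-\theta}$. Hence
$$|EU_t|=\Big|v_t(h)+\sum_{s<t}u_{t-s}E\psi_s\Big|\prec t^{-\rho}.$$
Apply this to the fields $\pm K^4t^{-1/2}$. Since $\varphi$ is nondecreasing, their processes enclose those started from $h$ and from $0$. Thus $E|\chi_t|\prec t^{-\rho}$, and so $\|\chi_t\|_2\prec t^{-\rho/2}$. Together with (12),
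$$\|E[\chi_t|\mathcal F_{t-\ell}]\|_2\prec\min(t^{-\rho/2},\ell^{-\theta})\le t^{-\gamma}\ell^{-1/2}.$$
Lemma 2 gives (13). ∎

**Proposition 2.** *Approximation holds at $T$. If $T\ge2$, then for all odd $j\le k$,*
$$|c_{T,j}-c_{T/2,j}|\le K_{T/2}^{-1/2}\,m_{T/2}^{k-j}.\tag{14}$$

*Proof.* It suffices to prove two claims. First, there is an odd polynomial $Q_T$ of degree at most $k$ such that
$$a_T(h)=gQ_T(v_T(h))+O_\prec(gT^{-k\rho}N^{-2\kappa})\qquad([h]_T\le K^4).\tag{15}$$
Second, for $T\ge2$ there is a symmetric variable $\Xi$ with $\|\Xi\|_k\le K^{1/2}T^{-\rho}$ such that, at the nodes,
$$P_T(M)=EP_{T/2}(M+\Xi)+O_\prec(T^{-k\rho}N^{-\kappa}).\tag{16}$$
Indeed, the interpolation fact lets us replace $Q_T$ by $P_T$ in (15). This gives Approximation when $\alpha$ is small. Applied to (16), the same fact gives
$$c_{T,j}-c_{T/2,j}=\sum_{i\ge j+2}\binom ijc_{T/2,i}E\Xi^{i-j}+O_\prec(T^{-(k-j)\rho}N^{-\kappa}).$$
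By Coefficients at $T/2$, the sum is $O(K^{-1}m_{T/2}^{k-j})$. This gives (14).

**Case 1: $T\le\sigma^{-1/2}$.** Let $U_t'=v_t(h)+\sum_{1\le j<t}u_j\varepsilon_{t-j}$. This is Gaussian with variance $s_t^2=\sum_{1\le j<t}u_j^2$. Outside a negligible event, $|U_t'|\prec1$ for all $t\le T$.

As long as $|U_s-U_s'|\le1$ for $s<t$, equation (2) gives
$$|U_t-U_t'|\le\sum_{s<t}u_{t-s}|\psi_s|\prec gT^d.$$
This bound is less than one, so by induction it holds up to $T$. Using (2) again, we obtain
$$a_T(h)=gQ_T(v_T(h))+O_\prec(g\sigma^2T^d),\qquad Q_T(M)=EP_0(M+s_T\varepsilon_0).\tag{17}$$
Since $\sigma^2T^{d+k\rho}\le\sigma\le N^{-2/3}$, this proves (15). Using (17) at both $T$ and $T/2$ proves (16), with $\Xi$ centered normal of variance $s_T^2-s_{T/2}^2\le CT^{-2\rho}$.

**Case 2: $T>\sigma^{-1/2}$.** Now $N<T^3$. Let $S$ be the largest scale at most $T^{1-\eta}$, and put $r=T-S$ and $M=v_T(h)$. Let $\zeta$ be the state at time $r$ of the process started from $0$. With $\bar h$ from Lemma 1(c),
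$$h^r=\zeta+\bar h+e,\qquad e_t=\sum_{s\le r}G_t(r-s)\chi_s,\qquad G_t(j)=\sum_{i=0}^ju_ip_{t+j-i}.$$
Splitting the last sum at $i=j/2$ gives $|\nabla^nG_t(j)|\le Ct^{-n-d}(t+j)^{d-1}$ for $n=0,1,2$, with differences taken in $t$. By (13),
$$\|\nabla^ne_t\|_2\prec T^{-\gamma}t^{-n-1/2}\qquad(t\ge1).$$
On a block $\ell\le t<2\ell$, bound $|\nabla^ne_t|$ by $\sum_{s>\ell}|\nabla^{n+1}e_s|$ for $n=0,1$. Summing over dyadic blocks gives $E[e]_S\prec T^{-\gamma}$. With Lemma 1(c),
$$E\,[h^r-\zeta-M\mu]_S\prec(S/T)^{1+\rho}+T^{-\gamma}.\tag{18}$$
For small $\alpha$, we have $[M\mu]_S\le1$. By (7), both $h^r$ and $\zeta$ are $S$-good outside a negligible event.

We next bound derivatives of $a_S$. On $[-1,1]$, the Landau–Kolmogorov inequality states that $|F|\le a$ and $|F^{(n)}|\le b$ imply $|F^{(j)}|\le C_na^{1-j/n}(a+b)^{j/n}$. Apply it with (5) and Lemma 3, taking $n$ large in terms of $\alpha$. This yields
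$$|\partial_z^ja_S(h'+ze')|\prec gS^{-k\rho}\tag{19}$$
for $j\le k+2$, $[h']_S\le2K_S^2$, $[e']_S\le1$ and $|z|\le1$.

Define $V(M)=E[a_S(\zeta+M\mu);\ \zeta\text{ is }S\text{-good}]$. This function does not depend on $h$. It is odd, because $\zeta$ is symmetric. Let $gQ_T$ be its Taylor polynomial of degree $k$ at zero. By (19) and oddness, the Taylor remainder at $M=v_T(h)$ is $O_\prec(gS^{-k\rho}(S/T)^{(k+2)\rho})$.

Since $a_T(h)=Ea_S(h^r)$, equations (18) and (19) give
$$|a_T(h)-gQ_T(M)|\prec gT^{-k\rho}\big\{(S/T)^{1+\rho-k\rho}+(T/S)^{k\rho}T^{-\gamma}+(S/T)^{2\rho}\big\}.$$
Because $1+\rho-k\rho\ge d$, the expression in braces is at most $CT^{-2\eta d\rho}\le CN^{-2\kappa}$. This proves (15).

To prove (16), now take $S=T/2$ and $h=M\mu$ with $M$ a node. Stability with $X=K$ gives $[h^S]_S\le K^2\le K_S^4$ outside a negligible event, and likewise for the process started from $0$. Approximation at $S$ gives
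$$P_T(M)=EP_S(v_S(h^S))+O(T^{-k\rho}N^{-\kappa}).$$
By (4),
$$v_S(h^S)=M+\Xi+\sum_{s\le S}u_{T-s}\chi_s,$$
where $\Xi=\sum_{s\le S}u_{T-s}\xi_s$ is computed for the process started from $0$. This variable is symmetric.

By (13), the last sum has $L^2$ norm $\prec T^{-\rho-\gamma}$. Outside a negligible event, both $v_S(h^S)$ and $M+\Xi$ are $\prec T^{-\rho}$, and $|P_S'|\prec T^{-(k-1)\rho}$ between them. This proves the identity in (16). Finally, Lemma 2 and (12) give
$$\|\Xi\|_k\le C\log(2T)\,T^{-\rho}\big(N^{2\delta}+O_\prec(T^{1/2-\theta})\big)\le K^{1/2}T^{-\rho}.\qquad∎$$

### A.5. Proof of Theorem 2

**Choice of parameters.** By (2), $c_{1,j}=x_j+O(\sigma^2)$ for $j\in J$, and $c_{1,k}=-g_0+o(1)$. Let $\vartheta(z)=\min(1,(2-z)_+)$. With products and sums running over scales, define
$$\vartheta_S(x)=\prod_{\ell\le S}\vartheta\Big(\max_{j\in J}|c_{\ell,j}|\,m_\ell^{j-k}\Big),\qquad \Phi_j(x)=c_{1,j}+\sum_S\vartheta_S(x)(c_{2S,j}-c_{S,j}).$$

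If $\vartheta_S(x)>0$, then all scales up to $S$ are controlled, by induction. Propositions 1 and 2 supply three of the properties. The cutoff bounds the coefficients with $j\in J$. The leading coefficient stays near $-g_0$ by (14), because $\sum_\ell K_\ell^{-1/2}\le C\sigma^{\alpha/2}$. In particular, (14) holds with $T=2S$ whenever $\vartheta_S(x)>0$.

The series for $\Phi$ therefore converges uniformly, so $\Phi$ is continuous, and
$$|x_j-\Phi_j(x)|\le C\sigma^{\alpha/2}m_1^{k-j}.$$
Thus $x\mapsto x-\Phi(x)$ maps the parameter box into itself. Brouwer's theorem gives a point with $\Phi(x)=0$, which we now fix.

Suppose that $S$ is the first scale with $\vartheta_S(x)<1$. Then
$$|c_{S,j}|=\Big|\sum_{\ell\ge S}\vartheta_\ell(x)(c_{2\ell,j}-c_{\ell,j})\Big|\le C\sigma^{\alpha/2}m_S^{k-j}\qquad(j\in J).$$
This forces $\vartheta_S(x)=1$, a contradiction. Hence every scale is controlled.

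**Proof of (i).** Let $y$ be either extremal stationary solution, with states $h^r_t=\sum_{s\le r}p_{r+t-s}y_s$. Each $h_t^r$ is a term bounded by $C\mu_t/\sigma$ plus a centered Gaussian with standard deviation at most $\mu_t$. We may therefore apply Recovery from time $-H_T$. It shows that $h^0$ is $T$-good with probability at least $1-2e^{-\Lambda_T}$. By (5) and Lemma 1(c), for every scale $T$,
$$\|E[\psi_T|\mathcal F_0]\|_2\le2\sigma T^{-\theta},\qquad \|v_T(h^0)\|_2\le CK_T^2T^{-\rho}.\tag{20}$$
Both bounds tend to zero as $T\to\infty$. The first gives $E\xi_t=0$. The second, together with (4), gives $Ey_t=0$. Since $y^-\le y^+$ and both are centered, they coincide.

**Proof of (ii).** Let $\Pi_j=E[\xi_j|\mathcal F_0]-E[\xi_j|\mathcal F_{-1}]$, so that $\Pi_0=\varepsilon_0$. By orthogonality, stationarity and (20), $\sum_{j\ge T}\|\Pi_j\|_2^2\le4\sigma^2T^{-2\theta}$. Since $\theta>1/2$, Cauchy–Schwarz on dyadic blocks gives
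$$\sum_{j\ge1}\|\Pi_j\|_2\le C\sigma.\tag{21}$$
Thus $\xi$ has the continuous spectral density
$$\frac1{2\pi}\Big\|\sum_{j\ge0}\Pi_je^{ij\omega}\Big\|_2^2=\frac{1+O(\sigma)}{2\pi}.$$
We have $\Delta y=\xi$, and the spectral measure of the centered ergodic process $y$ has no atom at zero. This gives the stated density once the factor $\sigma$ is restored. The density is unbounded and the autocovariances are nonnegative, so their sum is infinite.

**Proof of (iii).** We use Theorem 2.1 of Wu & Shao (2006), which states the following for $0<d<1/2$. Let $\xi$ be a centered, square-integrable, stationary causal function of an i.i.d. sequence, with $\sum_j\|\Pi_j\|_2<\infty$ and $\sum_j\Pi_j\ne0$. Then the partial sums of $\sum_ju_j\xi_{t-j}$, divided by $n^{d+1/2}$, converge in $D[0,1]$ to a positive multiple of fractional Brownian motion of index $d+1/2$.

The hypotheses follow from (21). By (4) and (20), $y_t=\sum_ju_j\xi_{t-j}$ in $L^2$.

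**Proof of (iv).** Let $T$ be the largest scale at most $\sigma^{-1/2}$. As $\sigma\to0$, we have $m_T\to0$, $s_T\to s$ and $c_{T,k}\to-g_0$. By Coefficients and (17), the polynomial $EP_0(M+s_T\varepsilon_0)$ converges coefficientwise to $-g_0M^k$. Inverting the Gaussian average gives $P_0(v)\to-g_0E(v+is\varepsilon_0)^k$. ∎

### A.6. Proofs of Theorem 3 and Corollary 1

Note that $k=2q+1$. We construct a family satisfying Assumption 1 in the span of $\tanh(\sqrt i\,z)$, $1\le i\le q$. For $z\ne0$, the function
$$F_z(r)=\operatorname{sech}^2(z\sqrt r)=\prod_{n\ge1}\Big(1+\frac{4z^2r}{(2n-1)^2\pi^2}\Big)^{-2}$$
is the Laplace transform of a positive random variable. Its $n$th derivative in $r$, and hence each $n$th divided difference, has the strict sign $(-1)^n$. Its power series is $\sum_n(-1)^n\tau_nz^{2n}r^n$ with all $\tau_n>0$.

Newton's interpolation formula at the points $1,\dots,q$, evaluated at $r=0$, gives
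$$1=\sum_{i=1}^qD_i(z)+R(z),$$
where
$$D_i(z)=(-1)^{i-1}(i-1)!\,F_z[1,\dots,i],\qquad R(z)=(-1)^qq!\,F_z[0,1,\dots,q].$$
These functions are even, and positive for $z\ne0$. Their expansions at zero begin with positive multiples of $z^{2i-2}$ and $z^{2q}$, respectively.

The primitives $G_i(z)=\int_0^zD_i$ are nondecreasing and lie in the required span. Put $f_0=\sum_iG_i$. Then $z-f_0(z)=\int_0^zR$, which gives the conditions on $f_0$. Since $G_i$ begins at degree $2i-1$, triangular elimination produces combinations $f_j=z^j+O(z^k)$ for $j\in J$. For small $\lambda$, the function $f_\lambda$ is a positive combination of the $G_i$, so it is nondecreasing. Assumption 1 holds.

Apply Theorem 2 with $C\sigma\le\epsilon$. Multiplying the solution by $c>0$ replaces $(a_i,b_i,\sigma)$ by $(ca_i,b_i/c,c\sigma)$, so every innovation variance is attained. This proves Theorem 3.

For $d<1/3$ we have $k=3$, $f_0=f_1=\tanh$, $g_0=1/3$ and $\beta=1+\lambda_1$. Since $E(v+is\varepsilon_0)^3=v^3-3s^2v$, Theorem 2(iv) gives $\lambda_1/\sigma^2\to s^2$. Together with Theorem 1, this proves Corollary 1. ∎
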